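# Generalized Cross Validation for the Sparse Ridge Regression with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cross validation (GCV) estimates prediction error from a single fit, but it does not account for a combinatorial search over features. This work gives a closed-form replacement. We consider a Gaussian linear model with $n$ observations, $p$ features and known feature covariance, in which the signal and the fit have bounded variance relative to the noise. If $p\log n=o(n^2)$ and the optimal value stays away from zero and from the noise variance, the new criterion estimates the prediction error of the sparse ridge regression within $O(\sqrt{(n+p)\log n}/n)$. A companion formula estimates the degrees of freedom, including those spent on the search. Under analogous conditions, both formulas hold for arbitrary nonconvex penalties, and for approximate solutions with an extra error governed by the square root of the optimality gap. For $p\ge n$, we prove that the rate and its deterioration near the noise variance are optimal, up to a logarithmic factor, among criteria that are not given the penalty. Such criteria also need information on the covariance, and unlabeled data can supply it.

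*Best Subset Selection, Degrees of Freedom, Generalized Cross Validation, Nonconvex Penalty, Ridge Regression*

## 1 Introduction

The subject of this paper is the prediction error of the *sparse ridge regression*

$$v^*=\min_{\beta}\Big\{\frac1n\|y-X\beta\|^2+\lambda\|\beta\|^2:\ \|\beta\|_0\le k\Big\},\tag{F0}$$

where $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$. Xie and Deng [1] developed formulations and approximation algorithms for (F0). They chose $\lambda$ by applying the GCV of ridge regression to the selected features, and they noted that this step is a heuristic. Each solve of (F0) is expensive, so a valid criterion that uses only the fit already computed would be especially useful here.

We give such a criterion for the model

$$y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where the rows $a_1^\top,\dots,a_n^\top$ of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$, and $\Sigma\succ0$. The vector $\beta^0$ need not be sparse. The prediction error of $\beta$ on a new observation is

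$$R(\beta)=\sigma^2+(\beta-\beta^0)^\top\Sigma(\beta-\beta^0).$$

Let $\hat\beta$ solve (F0), and let $W$ be $X\Sigma^{-1}X^\top$ with its diagonal set to zero. The criterion is

$$\hat R=\frac{2v^*(v^*-\hat\sigma^2)}{(y-X\hat\beta)^\top Wy/n^2}-\frac{\|y\|^2}{n}+\hat\beta^\top\Sigma\hat\beta,\qquad \hat\sigma^2=\frac{\|y\|^2}{n}-\frac{y^\top Wy}{n^2}.\tag{2}$$

Once $Wy$ has been computed, each evaluation takes $O(nk+k^2)$ operations. No refitting, data splitting or added noise is involved.

*Relevant Literature.* GCV is classical for ridge regression [2] and remains consistent when $p$ is proportional to $n$ [3]. It was extended to the lasso in [4]. Bellec [5] extended it to a broad class of convex penalties with Gaussian features, using the divergence of the fitted values. For squared loss his estimate does not need $\Sigma$, so it is preferable to (2) where it applies. There are related results for ensembles of convex estimators [6], for leave-one-out cross validation with convex nonsmooth penalties [7], and for iterates of Lipschitz algorithms [8]. These analyses rely on the fit depending continuously on the data.

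The solution of (F0) jumps whenever its support changes, and the jumps contribute to the degrees of freedom. Tibshirani [9] computed this contribution for best subset selection with orthogonal features. Mikkelsen and Hansen [10] expressed it for general designs as an integral over the boundaries between supports. The comparison study [11] evaluates it by simulation. Perturbation methods [12, 13] re-solve the problem with noisy responses, and cross validation re-solves it on subsamples. Both rely on fits other than the one of interest, which matters because subset selection is unstable [14]. For the SCAD penalty, Obuchi and Sakata [15] found that their single-fit formula becomes unreliable once many local solutions appear. To our knowledge, no single-fit estimate has been proved consistent for (F0), or for best subset selection, when the search contributes a nonvanishing part of the error.

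*Approach and Contributions.* We never differentiate the estimator. We study the whole set of near-optimal solutions and show that their residual vectors form a set of small Gaussian width. Hence a Gaussian vector independent of this set is nearly orthogonal to all of it. Two choices of that vector give two equations in two unknowns, the degrees of freedom and the correlation between the fit and the signal. Solving them gives (2). The results are as follows.

1. Under (1), with signal and fit of bounded variance, we give finite-sample bounds for the estimated prediction error and degrees of freedom. They allow any nonnegative penalty that is bounded at the origin, and they hold simultaneously for all near-optimal solutions. They are informative when an observable denominator is not too small (Theorem 1).
2. For (F0) with $p=O(n)$, bounded $\Sigma$, and a signal-to-noise ratio bounded above and below, the criterion is uniformly consistent over all $k$ and a compact range of $\lambda$. One short interval of $\lambda$ is excluded for each $k$ (Theorem 2).
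3. An unknown $\Sigma$ can be replaced by unlabeled data (Proposition 2).
4. For $p\ge n$, no criterion that is not given the penalty improves on our rate by more than a factor of order $\sqrt{\log n}$ (Theorem 3). For $p=n$, no such criterion is uniformly consistent without information on $\Sigma$ (Theorem 4).

Several ingredients come from earlier work. The estimate $\hat\sigma^2$ is a variant of Dicker's [16]. Lemma 1 adapts a perturbation argument for near-maximizers of Gaussian fields [17]. The relation in Lemma 2 is known for convex estimators, where it underlies debiasing [18] and the corrected GCV of [6]. What is new is its validity for arbitrary penalties, and its use to eliminate the unknown degrees of freedom. Decoupling by random subsets is standard [19], and the lower bounds use the Poisson sampling device of [20, 21].

Section 2 examines the existing criterion. Section 3 proves the main guarantee. Section 4 treats tuning and unknown covariance, Section 5 proves the lower bounds, and Section 6 concludes.

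We write $[n]=\{1,\dots,n\}$ and $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\|Z\|_{L^m}=(\mathbb E|Z|^m)^{1/m}$. The columns of $X$ are $x_1,\dots,x_p$, and $X_S$ consists of the columns in $S$. The positive constants $c$ and $C$ may change from line to line. They depend only on the parameter $\kappa$ introduced in Section 3.

## 2 Investigating the Existing GCV Criterion

Let $S$ be the selected support and $H_S=X_S(X_S^\top X_S+n\lambda I)^{-1}X_S^\top$. The criterion in [1] is

$$\mathrm{GCV}=\frac1n\sum_{i\in[n]}\Big(\frac{y_i-(H_Sy)_i}{1-(H_S)_{ii}}\Big)^2 .$$

It treats $S$ as if it had been fixed in advance. The resulting bias is familiar, and the next example shows that it persists in large samples.

**Proposition 1.** *Let $\Sigma=I$, $\beta^0=0$, $\sigma=1$, $p=n$ and $k=\lfloor n/2\rfloor$. For every sufficiently large fixed $\lambda$, the solution of (F0) satisfies $\mathrm{GCV}\le1-c/\lambda$ with probability tending to one, while $R(\hat\beta)\ge1$.*

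*Proof.* With probability tending to one, $\|X\|\le3\sqrt n$. Then $H_S=X_SX_S^\top/(n\lambda)+O(\lambda^{-2})$ in spectral norm for all $S$. A fourth-moment bound gives $\max_j|n^{-1}\sum_iX_{ij}^2y_i^2-1|\to0$ in probability.

Put $M(S)=n^{-1}\sum_{j\in S}(x_j^\top y)^2/\|y\|^2$. Uniformly over $|S|=k$, and up to $O(\lambda^{-2})+o_P(1)$, the objective value of $S$ is $1-M(S)/\lambda$ and its GCV is $1-(2M(S)-1)/\lambda$.

The variables $x_j^\top y/\|y\|$ are independent standard normals. Hence $\max_{|S|=k}M(S)$ converges in probability to a constant $m_0>1/2$. The optimal support therefore has $M(S)=m_0+O(1/\lambda)+o_P(1)$, and the claim follows. $\square$

Thus GCV reports predictive power in pure noise. In the same example $v^*$ stays away from $0$ and $\sigma^2$, so Theorem 1 below shows that (2) is consistent.

## 3 A Penalty-Free Criterion and its Performance Guarantee

### 3.1 The Criterion

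Consider the more general problem

$$v^*=\inf_\beta f(\beta),\qquad f(\beta)=\frac1n\|y-X\beta\|^2+P(\beta),$$

where $P:\mathbb R^p\to[0,\infty]$ is any nonrandom function. Fix $\kappa\ge1$. We call $(\beta^0,P)$ *admissible* if

$$\|\beta^0\|_\Sigma^2\le\kappa\sigma^2\quad\text{and}\quad P(0)\le\kappa\sigma^2 .$$

Problem (F0), best subset selection, SCAD and the minimax concave penalty all have $P(0)=0$. The optimality gap and the realized degrees of freedom of $\beta$ are

$$\Delta(\beta)=\frac{f(\beta)-v^*}{\sigma^2},\qquad \mathrm{df}(\beta)=\frac{\epsilon^\top X\beta}{\sigma^2}.$$

For an estimator $\hat\beta$, the mean of $\mathrm{df}(\hat\beta)$ given $X$ is the usual covariance degrees of freedom [9].

Let $\Gamma$ be a nonrandom symmetric matrix with $\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|\le\kappa$. Let $W$ be $X\Gamma X^\top$ with its diagonal set to zero. With $r=r(\beta)=y-X\beta$, define

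$$v=\frac{y^\top r}{n},\qquad q=\frac{r^\top Wy}{n^2},\qquad d=\frac{y^\top Wy}{n^2}-\frac{y^\top X\Gamma\Sigma\beta}{n}.$$

When the denominators are nonzero, our estimates are

$$\widehat{\mathrm{df}}(\beta)=n\Big(1-\frac qd\Big),\qquad \hat R(\beta)=\frac{2vd}{q}-\frac{\|y\|^2}{n}+\|\beta\|_\Sigma^2 .\tag{3}$$

Neither involves $P$.

The main choice is $\Gamma=\Sigma^{-1}$, for which $d=v-\hat\sigma^2$. If $\hat\beta$ solves (F0), then $t=1$ minimizes $f(t\hat\beta)$. This gives $r^\top X\hat\beta=n\lambda\|\hat\beta\|^2$ and hence $v(\hat\beta)=v^*$. So (3) reduces to (2).

### 3.2 Two Properties of Near-Optimal Solutions

In the proofs of Sections 3 and 4 we rescale so that $\sigma=1$. We write $\Phi=nf$, $V=nv^*$ and $G=X\Sigma^{-1/2}$.

We use the following standard facts [19]. For $z\sim N(0,I_n)$, an $\ell$-Lipschitz function of $z$ exceeds its mean by $\ell x$ with probability at most $e^{-x^2/2}$. The $L^m$ norms of $\|z\|$ and $\|G\|$ are at most $C\sqrt{n+m}$ and $C\sqrt{n+p+m}$, respectively. We also use Bernstein's inequality for averages of products of two Gaussian variables.

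To avoid questions of measurability and attainment, fix a countable set $\mathcal D\ni0$ such that $\{(\beta,P(\beta)):\beta\in\mathcal D\}$ is a dense subset of the graph of $P$ over $\{P<\infty\}$. The infimum of $\Phi$ over $\mathcal D$ is $V$. In this subsection, $\beta$ ranges over $\mathcal D$.

The Gaussian width of the near-optimal residuals is

$$\omega(K)=\mathbb E_z\sup\{z^\top r(\beta):\Phi(\beta)\le V+K\}\ge0,$$

where $z\sim N(0,I_n)$ is independent of the data. The trivial bound on it is of order $n$.

**Lemma 1.** *If $1\le K\le8n$ and $2\le m\le8n$, then $\|\omega(K)\|_{L^m}\le C\sqrt{n(K+m)}$.*

*Proof.* Let $t=\sqrt{K/n}$ and $y'=y+tz$. The objective with response $y'$ is

$$\Phi'(\beta)=\Phi(\beta)+2t\,z^\top(y-X\beta)+t^2\|z\|^2 .$$

Let $\beta'$ be the first element of $\mathcal D$ with $\Phi'(\beta')\le\inf\Phi'+1$. It is a function of $(X,y')$.

If $\Phi(\beta)\le V+K$, then $\Phi(\beta)\le\Phi(\beta')+K$ and $\Phi'(\beta')\le\Phi'(\beta)+1$. Adding these inequalities gives

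$$z^\top X\beta\le z^\top X\beta'+\frac{K+1}{2t}.$$

Since $z$ is symmetric and $\mathbb E_zz^\top y=0$, we obtain

$$\omega(K)\le\sqrt{nK}+\mathbb E_z\,z^\top X\beta' .$$

Comparison with $\beta=0$ gives $\|X\beta'\|\le2\|y'\|+C\sqrt n$. Now write

$$z=\frac{t(\epsilon+tz)}{1+t^2}+\frac{z'}{\sqrt{1+t^2}},\qquad z'=\frac{z-t\epsilon}{\sqrt{1+t^2}} .$$

The vector $z'$ is standard normal and independent of $(X,y')$. The first term contributes at most $Ctn$ to $\|z^\top X\beta'\|_{L^m}$, by the Cauchy–Schwarz inequality. The contribution of the second is conditionally normal with standard deviation at most $\|X\beta'\|$, so its $L^m$ norm is at most $C\sqrt{mn}$. Jensen's inequality completes the proof. $\square$

Let

$$\mathcal N_K=\{\beta\in\mathcal D:\ \|\beta\|_\Sigma^2\le2\kappa,\ \Phi(\beta)\le V+K\}.$$

A supremum over an empty set is taken to be zero. The next lemma says that, on a block $F$ of observations, the sample covariance of a near-optimal residual with a linear predictor is proportional to the population covariance. The proportionality factor is determined by $\sum_{i\in F}\epsilon_ir_i$ and does not depend on the predictor.

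**Lemma 2.** *Fix $F\subseteq[n]$. Let $b$ be a function of the observations outside $F$, with $\|b\|_\Sigma=1$. Put $\theta(\beta)=b^\top\Sigma(\beta^0-\beta)$ and*

$$\Xi=\sup_{\beta\in\mathcal N_K}\Big|\sum_{i\in F}r_i(\beta)\,\big(a_i^\top b-\theta(\beta)\epsilon_i\big)\Big| .$$

*If $1\le K\le2n$ and $\max\{2,\log n\}\le m\le8n$, then $\|\Xi\|_{L^m}\le C\sqrt{n(K+m)}$.*

*Proof.* The proof has four steps.

(1) *Truncation.* Let $E$ be the event that $\|y\|^2$, $\|\epsilon\|^2$ and $\sum_{i\in F}(a_i^\top b)^2$ are all at most $C_0n$. Choose $C_0$ so that $\mathbb P(E^c)\le e^{-n}$.

On $\mathcal N_K$ we have $|\theta|\le3\sqrt\kappa$ and $\|r\|^2\le\|y\|^2+(\kappa+2)n$. Hence $\|\Xi\|_{L^{2m}}\le Cn$, and

$$\|\Xi\,\mathbb I(E^c)\|_{L^m}\le Cn\,e^{-n/(2m)}\le C\sqrt{nm}.$$

On $E$ we have $V+K+1\le C_1n$, where $C_1=C_0+\kappa+3$.

(2) *Surrogate problems.* Condition on the observations outside $F$. For $t\in\mathbb R$, define $z^t\in\mathbb R^n$ by $z_i^t=0$ for $i\notin F$ and

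$$z_i^t=\frac{a_i^\top b-t\epsilon_i}{\sqrt{1+t^2}}\quad\text{for } i\in F.$$

The entries in $F$ are independent standard normals, and

$$\operatorname{Cov}\big(z_i^t,r_i(\beta)\big)=\frac{\theta(\beta)-t}{\sqrt{1+t^2}} .$$

By joint normality, the entire process

$$r^t(\beta)=r(\beta)-\frac{\theta(\beta)-t}{\sqrt{1+t^2}}\,z^t$$

is independent of $z^t$. Let $\Phi^t(\beta)=\|r^t(\beta)\|^2+nP(\beta)$, and consider the slab $\mathcal B_t=\{\beta\in\mathcal D:|\theta(\beta)-t|\le\eta\}$ with $\eta=c/n$.

On $E$, every $\beta\in\mathcal B_t$ satisfies $|\sqrt{\Phi^t}-\sqrt\Phi|\le\|r^t-r\|\le2\eta\sqrt{C_0n}$. We can therefore choose $c$ so that, on $E$ and for $\beta\in\mathcal B_t$,

$$\|r^t-r\|\le n^{-1/2},\qquad |\Phi^t-\Phi|\le1\ \text{ whenever }\min\{\Phi,\Phi^t\}\le C_1n.\tag{4}$$

Put $V^t=\inf_{\mathcal B_t}\Phi^t$ and

$$\mathcal A_t=\big\{r^t(\beta):\ \beta\in\mathcal B_t,\ \Phi^t(\beta)\le\min\{V^t+K+2,\ C_1n\}\big\}.$$

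This set is independent of $z^t$ and lies in the ball of radius $\sqrt{C_1n}$. Let $\omega_t$ be the Gaussian width of its projection onto the coordinates in $F$. Gaussian concentration, applied conditionally on the process $r^t$, gives

$$\sup_{u\in\mathcal A_t}|u^\top z^t|\le\omega_t+\sqrt{C_1n}\,\zeta_t,\tag{5}$$

where $\zeta_t\ge0$ and $\mathbb P(\zeta_t>x)\le2e^{-x^2/2}$.

(3) *Comparison with the original problem.* Suppose that $E$ holds and that $\beta\in\mathcal N_K\cap\mathcal B_t$. By (4),

$$V-1\le V^t\le\Phi^t(\beta)\le V+K+1 .$$

Thus $r^t(\beta)\in\mathcal A_t$. Moreover, every $\beta'$ that contributes to $\mathcal A_t$ satisfies

$$\Phi(\beta')\le V^t+K+3\le V+2K+4 .$$

Projection does not increase Gaussian width, so the first part of (4) gives $\omega_t\le\omega(2K+4)+1$.

Finally, with $\theta=\theta(\beta)$,

$$\sum_{i\in F}r_i(a_i^\top b-\theta\epsilon_i)=\sqrt{1+t^2}\,(r^t)^\top z^t+(\theta-t)\Big(\|z^t\|^2-\sum_{i\in F}\epsilon_ir_i\Big).$$

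The last term is at most $C$ in absolute value.

(4) *Union over slabs.* Let $\mathcal T$ be an $\eta$-net of $[-3\sqrt\kappa,3\sqrt\kappa]$ with at most $Cn$ points. The corresponding slabs cover $\mathcal N_K$. By (5) and Step 3,

$$\Xi\,\mathbb I(E)\le C\Big(1+\omega(2K+4)+\sqrt n\max_{t\in\mathcal T}\zeta_t\Big).$$

Since $m\ge\log n$, we have $\|\max_t\zeta_t\|_{L^m}\le C|\mathcal T|^{1/m}\sqrt m\le C\sqrt m$. Lemma 1 and Step 1 finish the proof. $\square$

### 3.3 The Performance Guarantee

**Theorem 1.** *Assume (1), let $(\beta^0,P)$ be admissible, and let $\Gamma$ be as in Section 3.1. Let $n\ge2$ and $\alpha\in(0,1/2)$ satisfy $L:=\log(n/\alpha)\le n$. Put*

$$\rho=\sqrt{1+p/n},\qquad \delta=\rho\sqrt{\Delta(\beta)+L/n}.$$

*With probability at least $1-\alpha$, the following hold simultaneously for all $\beta$ with $\|\beta\|_\Sigma^2\le\kappa\sigma^2$ and $\Delta(\beta)\le1$.*

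*(i) If $d\ne0$, then $\ \frac1n|\widehat{\mathrm{df}}(\beta)-\mathrm{df}(\beta)|\le C\sigma^2\delta/|d|$.*

*(ii) If $q\ne0$, then $\ |\hat R(\beta)-R(\beta)|\le C\sigma^4\delta/|q|$.*

*(iii) If $|vd|\ge C\sigma^4\delta$, then $q\neq0$ and $\ |\hat R(\beta)-R(\beta)|\le C\sigma^6\delta/|vd|$.*

*(iv) $\ |d-(v-\sigma^2)|\le C\sigma^2\big(\delta+\rho\,\|\Sigma^{1/2}\Gamma\Sigma^{1/2}-I\|\big)$.*

*Proof.* Let $\sigma_y^2=1+\|\beta^0\|_\Sigma^2$, and define

$$\nu=\frac{\epsilon^\top r}{n},\qquad B=1+(\beta^0)^\top\Sigma(\beta^0-\beta),\qquad \tilde\beta=\frac{\Gamma X^\top y}{n}.$$

Expanding the square in $R$ gives

$$R(\beta)=2B-\sigma_y^2+\|\beta\|_\Sigma^2.\tag{6}$$

By the standard facts above, with probability at least $1-\alpha/2$,

$$\begin{gathered}\|G\|\le C\rho\sqrt n,\qquad \|\epsilon\|+\|y\|\le C\sqrt n,\qquad \max_i|\epsilon_iy_i|\le CL,\\ \Big|\frac{\epsilon^\top y}n-1\Big|+\Big|\frac{\|y\|^2}n-\sigma_y^2\Big|\le C\sqrt{L/n}.\end{gathered}\tag{7}$$

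On this event $\|\tilde\beta\|_\Sigma\le C\rho$. For the vectors $\beta$ under consideration, we also have $\|r\|\le C\sqrt n$ and $|\nu|+|v|+|B|\le C$.

Set $m=4L$. By Markov's inequality, a random variable exceeds $e$ times its $L^m$ norm with probability at most $(\alpha/n)^4$. We use this for at most $4n+1$ variables, so the total failure probability is below $\alpha/2$.

(1) *The first equation.* Apply Lemma 2 with $F=[n]$ and $b=\beta^0/\|\beta^0\|_\Sigma$, for each $K\in[2n]$. Since $X\beta^0=y-\epsilon$, the sum in that lemma equals $n(v-\nu B)/\|\beta^0\|_\Sigma$. For $\beta\in\mathcal N_{2n}$, take $K=\max\{1,\lceil n\Delta(\beta)\rceil\}$. We obtain

$$|v-\nu B|\le C\sqrt{\Delta(\beta)+L/n}=C\delta/\rho.\tag{8}$$

If $\beta^0=0$, the left side is zero.

(2) *The second equation.* Define

$$T(\beta)=\frac1{n^2}\sum_{i\ne j}r_i\,\big(a_i-\epsilon_i\Sigma(\beta^0-\beta)\big)^\top\Gamma a_j\,y_j .$$

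For $F\subseteq[n]$, let $b_F=n^{-1}\Gamma\sum_{j\notin F}a_jy_j$. For each pair $i\ne j$, exactly a quarter of all subsets $F$ contain $i$ but not $j$. Hence

$$T(\beta)=\frac4n\cdot\frac1{2^n}\sum_{F\subseteq[n]}\ \sum_{i\in F}r_i\,\big(a_i^\top b_F-\epsilon_i\,b_F^\top\Sigma(\beta^0-\beta)\big).$$

Each $b_F$ depends only on the observations outside $F$. Also $\|b_F\|_\Sigma\le\kappa\|G\|\|y\|/n$, which has $L^{2m}$ norm at most $C\rho$. Apply Lemma 2 with moment order $2m$ to $b_F/\|b_F\|_\Sigma$, taking any fixed unit vector if $b_F=0$. The Cauchy–Schwarz and Minkowski inequalities give

$$\Big\|\sup_{\beta\in\mathcal N_K}|T(\beta)|\Big\|_{L^m}\le C\rho\sqrt{(K+m)/n}.$$

As in Step 1, it follows that $|T(\beta)|\le C\delta$ on $\mathcal N_{2n}$.

Restoring the diagonal in the second part of $T$ yields

$$T(\beta)=q-\nu\,\tilde\beta^\top\Sigma(\beta^0-\beta)+\frac1{n^2}\sum_ir_i\epsilon_iy_i\,a_i^\top\Gamma\Sigma(\beta^0-\beta).$$

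By (7), the last term is at most $CL\|r\|\|G\|/n^2\le C\rho L/n$ in absolute value. Therefore

$$|q-\nu\,\tilde\beta^\top\Sigma(\beta^0-\beta)|\le C\delta.\tag{9}$$

(3) *Removing $\beta^0$ from the second equation.* Apply (9) once more, with $K=1$, to the penalty that is zero at the origin and infinite elsewhere. For that penalty $\beta=0$, $r=y$ and $\Delta=0$. Using (7) for $\epsilon^\top y/n$, we get

$$\Big|\frac{y^\top Wy}{n^2}-\tilde\beta^\top\Sigma\beta^0\Big|\le C\rho\sqrt{L/n}.$$

Since $d=y^\top Wy/n^2-\tilde\beta^\top\Sigma\beta$, this says that for every $\beta$,

$$|d-\tilde\beta^\top\Sigma(\beta^0-\beta)|\le C\rho\sqrt{L/n}.\tag{10}$$

Returning to the penalty $P$, we conclude from (9) and (10) that

$$|q-\nu d|\le C\delta,\qquad |d|+|q|\le C\rho.\tag{11}$$

Both sides of (8) and (11) are continuous in $(\beta,P(\beta))$. These inequalities therefore extend from $\mathcal N_{2n}$ to every $\beta$ in the statement.

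(4) *Solving the equations.* We have $\nu=\epsilon^\top y/n-\mathrm{df}(\beta)/n$. Hence (7) and (11) give (i). Next, (8) and (11) give

$$|qB-vd|\le|B|\,|q-\nu d|+|d|\,|\nu B-v|\le C\delta.\tag{12}$$

By (3) and (6),

$$q\,(\hat R-R)=2(vd-qB)-q\Big(\frac{\|y\|^2}n-\sigma_y^2\Big).$$

So (ii) follows from (7), (11) and (12). If $|vd|$ is at least twice the bound in (12), then $|q|\ge c|vd|$, and (iii) follows from (ii).

For (iv), put $\Omega=\Sigma^{1/2}\Gamma\Sigma^{1/2}$. Then

$$\tilde\beta^\top\Sigma(\beta^0-\beta)=v-\frac{\epsilon^\top y}n+\frac1n\,y^\top G(\Omega-I)\Sigma^{1/2}(\beta^0-\beta).$$

Now use (7) and (10). $\square$

Three remarks follow from Theorem 1.

(i) Take $\Gamma=\Sigma^{-1}$ and an exact minimizer of bounded norm. If $v/\sigma^2$ stays away from $0$ and $1$ and $p\log n=o(n^2)$, the error of $\hat R$ is $O_P(\sigma^2\sqrt{(n+p)\log n}/n)$. The constant does not depend on $P$ or on the conditioning of $\Sigma$.

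(ii) For (F0) we have $\lambda\|\hat\beta\|^2\le\|y\|^2/n$. So the norm condition holds with high probability, for a suitable $\kappa$, when $\|\Sigma\|/\lambda$ is bounded. It also holds for best subset selection ($\lambda=0$) when $p\le n/2$, because $\|X\hat\beta\|\le\|y\|$ and the smallest singular value of $G$ is of order $\sqrt n$.

(iii) The theorem is uniform in $\beta$, so it does not matter which algorithm produced the solution. It covers a branch-and-bound run that is stopped early, and the greedy algorithm of [1]. Any lower bound on $v^*$, such as the second order conic relaxation in [1], bounds the gap that enters $\delta$.

## 4 Selection of Tuning Parameters and Generalization to Unknown Covariance

### 4.1 Selection of $k$ and $\lambda$

Write $v^*(k,\lambda)$ for the optimal value of (F0). It increases with $\lambda$, which confines the degenerate case $v^*\approx\sigma^2$ to a short interval. Given $h>0$, call $(k,\lambda)$ *regular* if

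$$|v^*(k,\lambda)-\hat\sigma^2|\ge h\hat\sigma^2 .$$

This condition can be checked from the data.

**Theorem 2.** *Assume (1) with $p\le\kappa n$, $\|\Sigma\|\le\kappa$ and $\kappa^{-1}\le\|\beta^0\|_\Sigma^2/\sigma^2\le\kappa$. Let $C\sqrt{\log n/n}\le h\le c$, and let $(k,\lambda)$ range over $[p]\times[\kappa^{-1},\kappa]$. For large $n$, the following hold with probability at least $1-1/n$.*

*(i) For each $k$, the values of $\lambda$ that are not regular form an interval, possibly empty, of length at most $Ch$.*

*(ii) For every regular pair and every optimal solution $\hat\beta$ of (F0), the criterion (2) satisfies*

$$|\hat R-R(\hat\beta)|\le\frac{C\sigma^2}{h}\sqrt{\frac{\log n}{n}} .$$

*(iii) In any finite collection of these solutions, a minimizer of $\hat R$ has prediction error within twice this bound of the smallest in the collection.*

*Proof.* We work on the event (7) with $L=6\log n$, on which $\|X\|\le C\sqrt n$. Every optimal solution has $\|\hat\beta\|^2\le\|y\|^2/(n\lambda)\le C$. Dropping the sparsity constraint gives

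$$v^*\ge\frac{\lambda\|y\|^2}{n\lambda+\|X\|^2}\ge c .$$

Apply Theorem 1, with a larger $\kappa$ and $\alpha=n^{-5}$, to every $k$ and every $\lambda$ in a grid of spacing $1/n$. There are $O(n^2)$ such pairs. An optimal solution for any $\lambda$ has gap at most $C/n$ at the nearest grid point, because all optimal solutions are bounded.

Since (3) does not involve the penalty, Theorem 1 now holds for all optimal solutions with $\delta\le C\sqrt{\log n/n}$. Its part (iv) gives $|\hat\sigma^2-1|\le C\sqrt{\log n/n}$. At a regular pair we thus have $|vd|\ge ch$, and Theorem 1(iii) gives (ii). Claim (iii) follows from (ii).

The set in (i) is an interval because $v^*(k,\cdot)$ is nondecreasing. Let $\lambda<\lambda'$ belong to it, and let $\beta'$ be optimal at $\lambda'$. Then

$$\frac{y^\top X\beta'}n=\frac{\|y\|^2}n-v^*(k,\lambda')\ge\frac1{2\kappa},$$

so $\|\beta'\|\ge c$. Since $\beta'$ is feasible at $\lambda$,

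$$c^2(\lambda'-\lambda)\le v^*(k,\lambda')-v^*(k,\lambda)\le2h\hat\sigma^2 .\qquad\square$$

For $h=n^{-1/4}$, the estimation error and the excluded length both tend to zero. The excluded interval may contain the best $\lambda$, and the theorem makes no comparison with fits inside it.

### 4.2 Generalization to Unknown Covariance

For a given $\Gamma$, the covariance enters (3) only through the two numbers $\tilde\beta^\top\Sigma\beta$ and $\beta^\top\Sigma\beta$. These can be estimated without estimating $\Sigma$ in spectral norm.

**Proposition 2.** *In the setting of Theorem 1, let $\beta$ be computed from $(X,y)$. Let $\hat\Sigma$ be the second-moment matrix of $N\ge L$ further independent feature vectors. Replace $\Sigma$ by $\hat\Sigma$ in the definitions of $d$ and $\hat R$, keeping $\Gamma$ fixed. With probability at least $1-2\alpha$, if $\|\beta\|_\Sigma^2\le\kappa\sigma^2$ and $\Delta(\beta)\le1$, then conclusions (i)–(iv) hold for this $\beta$ with*

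$$\delta=\rho\sqrt{\Delta(\beta)+L/n+L/N}.$$

*Proof.* Condition on $(X,y)$. By Bernstein's inequality, with probability at least $1-\alpha$,

$$|u^\top(\hat\Sigma-\Sigma)\beta|\le C\|u\|_\Sigma\|\beta\|_\Sigma\sqrt{L/N}\qquad\text{for } u\in\{\beta,\tilde\beta\}.$$

So $d$ changes by at most $C\rho\sqrt{L/N}$, and $\|\beta\|_\Sigma^2$ changes by at most $C\sqrt{L/N}$. Inequalities (11) and (12) hold with the new $\delta$, and the rest of Step 4 is unchanged. $\square$

If $\|\Sigma\|\le\kappa$, one may take $\Gamma=I$ and inspect the observable denominator $q$. When $p=O(n)$ and $v/\sigma^2$ stays away from $0$ and $1$, part (iv) gives a sufficient condition for nondegeneracy: $\Gamma$ need only approximate $\Sigma^{-1}$ to a small constant relative error. That approximation error does not enter the rate.

## 5 Two Lower Bounds for Penalty-Free Criteria

Call a measurable function $\tilde R(X,y,\hat\beta)$ a *penalty-free criterion*. For a fixed $\Sigma$, formula (3) is one. We show that the denominator, the dependence on $p$ and the use of $\Sigma$ in Theorem 1 are all necessary in this class. These bounds range over general penalties. They do not rule out a better criterion designed for (F0) alone.

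Both proofs use a penalty whose exact minimizer is a sample from a prescribed distribution [20, 21]. Let $\pi$ be an atomless distribution on $\mathbb R^p$, and let $\vartheta>0$. Let $b_1,b_2,\dots$ be independent draws from $\pi$. Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Define

$$P(b_j)=\frac{2\vartheta}{n}\log\frac{\tau_j}{\tau_1},\qquad P(0)=\kappa\sigma^2,\qquad P=\infty\ \text{elsewhere}.\tag{13}$$

**Lemma 3.** *For fixed $(X,y)$, almost surely a unique $b_j$ minimizes $f$ over $\{b_1,b_2,\dots\}$. Its law is proportional to $\exp(-\|y-Xb\|^2/(2\vartheta))\,\pi(db)$. It is the global minimizer of $f$ whenever $\|y-Xb_1\|^2<n\kappa\sigma^2$.*

*Proof.* Put $w(b)=\exp(-\|y-Xb\|^2/(2\vartheta))$. Minimizing $f(b_j)$ amounts to minimizing $\tau_j/w(b_j)$. By the mapping theorem, the points $(b_j,\tau_j/w(b_j))$ form a Poisson process with intensity $w(b)\pi(db)\,dt$. The first point of this process in time has the stated law. The last claim holds because $P(b_1)=0$ and $f(0)\ge\kappa\sigma^2$. $\square$

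### 5.1 Optimality of the Rate

**Theorem 3.** *Let $\Sigma=I$, $\sigma=1$, $\kappa=6$, $p\ge n\ge C$ and $C/\sqrt n\le h\le c$. For every penalty-free criterion $\tilde R$, there is an admissible pair $(\beta^0,P)$ with the following property. With probability at least $1/4$, the function $f$ has a unique minimizer $\hat\beta$, which satisfies $\|\hat\beta\|^2\le\kappa$, $\ ch\le v(\hat\beta)-1\le Ch$, and*

$$|\tilde R(X,y,\hat\beta)-R(\hat\beta)|\ge c\min\Big\{1,\frac{\sqrt p}{nh}\Big\}.$$

*Proof.* We construct a family of random pairs $(\beta^0,P)$ along which the prediction error changes much faster than the law of $(X,y,\hat\beta)$.

(1) *Construction.* For $\gamma\in[1/4,1/2]$, put $u=\gamma+h(1+\gamma)$. We may assume $h\le1/16$, so that $u^2<\gamma$. Draw $\beta^0$ and $\xi$ independently from $N(0,I/p)$, and set

$$\mu=(1-u)\beta^0+\sqrt{\gamma-u^2}\,\xi .$$

Define $P$ by (13) with

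$$\pi=N\big(\mu,(2u-\gamma)I/p\big),\qquad \vartheta=(2u-\gamma)/\gamma .$$

Let $\hat\beta$ be the best $b_j$. We have $\|\beta^0\|^2=1+o_P(1)$ and $\|y-Xb_1\|^2/n=1+2u+o_P(1)$. So with probability tending to one, the pair is admissible and $\hat\beta$ is the global minimizer.

(2) *The law given $X$.* Write the singular values of $X$ as $\sqrt p\,s_i$ for $i\le n$, and set $s_i=0$ for $i>n$. Since $\mathbb E\|XX^\top/p-I\|_F^2=n(n+1)/p$, with probability at least $0.98$ we have

$$\max_is_i\le3,\qquad \frac1n\sum_{i\le n}s_i^2\ge\frac12,\qquad \sum_{i\le n}(s_i^2-1)^2\le\frac{Cn^2}{p}.$$

Condition on such an $X$. Express $y$ in the left singular basis. Express vectors in $\mathbb R^p$ in the right singular basis, multiplied by $\sqrt p$. Different coordinates are then independent, and $y_i=s_i\beta_i^0+\epsilon_i$ for $i\le n$.

Put $g_i=1/(1+\gamma s_i^2)$. By Lemma 3,

$$\hat\beta_i=g_i(\mu_i+\gamma s_iy_i)+\sqrt{(2u-\gamma)g_i}\;\zeta_i ,$$

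where the $\zeta_i$ are further independent standard normals and $s_iy_i=0$ for $i>n$. Using $\gamma s_i^2g_i=1-g_i$, we find

$$\operatorname{Var}\hat\beta_i=(1-ug_i)^2+\gamma g_i(1-g_i)+(\gamma-u^2)g_i^2+(2u-\gamma)g_i=1,$$

$$\operatorname{Cov}(\hat\beta_i,\beta_i^0)=1-ug_i,\qquad \operatorname{Cov}(\hat\beta_i,y_i)=s_i\big(1-h(1+\gamma)g_i\big).$$

(3) *Indistinguishability.* The law of $(y,\hat\beta)$ depends on $\gamma$ only through the last covariance. Its derivative in $\gamma$ is $hs_i(s_i^2-1)g_i^2$.

The covariance matrix of $(y_i,\hat\beta_i)$ has determinant at least $1$ and trace at most $11$, so its eigenvalues lie in $[1/11,11]$. The Kullback–Leibler divergence between the laws for $\gamma$ and $\gamma'$ is therefore at most

$$Ch^2(\gamma-\gamma')^2\sum_{i\le n}(s_i^2-1)^2\le Ch^2(\gamma-\gamma')^2\,\frac{n^2}{p}.$$

Take $\gamma=1/4$ and $\gamma'=\gamma+e_n$, where $e_n=c_1\min\{1,\sqrt p/(nh)\}$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $0.1$.

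(4) *Separation.* The formulas of Step 2 give

$$\mathbb E[R(\hat\beta)\mid X]=1+\frac2p\sum_{i\le p}ug_i,\qquad \mathbb E[v(\hat\beta)\mid X]=1+\frac{h(1+\gamma)}n\sum_{i\le n}s_i^2g_i .$$

The conditional variances are at most $C/p$ and $C/n$, respectively. Moreover,

$$\partial_\gamma(ug_i)=(1+h-hs_i^2)\,g_i^2\ge c .$$

So the two conditional means of $R(\hat\beta)$ differ by at least $4c_2e_n$, for some constant $c_2>0$. The criterion cannot be closer than $2c_2e_n$ to both. By Step 3, it misses the correct mean by at least $2c_2e_n$ with probability at least $0.45$, on average over the two models.

For small $h$ and large $n$, the quantity $e_n$ is a large multiple of $p^{-1/2}$. Also $h$ is a large multiple of $n^{-1/2}$. By Chebyshev's inequality, outside an event of probability $0.1$, the error $R(\hat\beta)$ is within $c_2e_n$ of its conditional mean and all other requirements of the theorem hold, including admissibility.

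The desired event thus has probability at least $0.98\times0.45-0.1>1/4$ on average over $(\beta^0,P)$. Some admissible pair attains this. $\square$

In this setting, Theorem 1 gives the upper bound $C\sqrt{p\log n}/(nh)$ whenever that quantity is small. The two bounds differ by a factor of order $\sqrt{\log n}$. In particular, no penalty-free criterion is uniformly consistent when $p\ge n^2$.

### 5.2 Necessity of Information on the Covariance

**Theorem 4.** *Let $p=n$ be large, $\sigma^2=1/2$ and $\kappa=6$. For every penalty-free criterion $\tilde R$, there are a covariance $\Sigma$ with eigenvalues in $[2/3,1]$ and an admissible pair with the following property. With probability at least $1/4$, the function $f$ has a unique minimizer $\hat\beta$, and*

$$\|\hat\beta\|=1,\qquad |v(\hat\beta)-1/3|\le1/20,\qquad |\tilde R(X,y,\hat\beta)-R(\hat\beta)|\ge c .$$

*Proof.* Let $\pi$ be the uniform distribution on the unit sphere, and draw $u\sim\pi$. Set $\Sigma=I-uu^\top/3$ and $\beta^0=u/2$. Each observation then has density proportional to

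$$\exp\Big(-\tfrac12\big[y_i^2+\|a_i\|^2+(y_i-a_i^\top u)^2\big]\Big),$$

with a normalizing constant that does not depend on $u$. The posterior law of $u$ is therefore proportional to $\exp(-\|y-Xu\|^2/2)\,\pi(du)$. For a unit vector $\beta$, direct calculation gives

$$R(\beta)=2-\tfrac13(1+u^\top\beta)^2 .$$

We compare two penalties. The first is $0$ at $u$, $3$ at the origin, and infinite elsewhere. With probability tending to one its minimizer is $u$. We have $R(u)=2/3$, and $v(u)\to1/3$ by the law of large numbers.

The second is (13) with $\vartheta=1$. Since $R(b_1)\le2$, Lemma 3 shows that, with probability tending to one, its minimizer is an independent draw from the posterior of $u$. Hence the laws of $(X,y,\hat\beta)$ under the two penalties differ by $o(1)$ in total variation. In particular, $v(\hat\beta)\to1/3$ under both.

With probability tending to one, $\|y-X\beta\|^2\le Cn$ on the whole sphere. The posterior mass of the cap $\{\beta:u^\top\beta\ge1-\eta\}$ is then at most $e^{Cn}(2\eta)^{(n-1)/2}$. This tends to zero for a small constant $\eta$. Under the second penalty, therefore, $R(\hat\beta)\ge2/3+\eta$ with probability tending to one.

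On average over the two models, $\tilde R$ errs by at least $\eta/2$ with probability at least $1/2-o(1)$. Fixing a suitable realization of $u$ and $P$ completes the proof. $\square$

## 6 Conclusion

In a Gaussian linear model with bounded signal and fit, the prediction error and the degrees of freedom of the sparse ridge regression can be estimated from one solution. This requires the feature covariance or unlabeled data, and a denominator that is not too small. The same formulas apply to arbitrary penalties and to near-optimal solutions. For $p\ge n$, the rate for the prediction error is optimal up to a logarithmic factor among penalty-free criteria.

The constants have not been optimized, and the criterion has not been tested numerically. Two questions remain open. One is whether Gaussian features are necessary. The other is whether the structure of (F0) can be used to cover the case $v^*=\sigma^2$, or to dispense with information on $\Sigma$.
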